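# Stability analysis for quadratic feasibility problems near the injectivity threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector in $\mathbb C^n$ is determined up to phase by $4n-4$ generic Hermitian quadratic measurements, and $Cn$ Gaussian ones determine it with distortion independent of $n$. We study how small $C$ can be. For $m=4n-5+k$ Gaussian Hermitian matrices with $\log n\ll k\ll n$, the optimal lower Lipschitz constant in the trace metric is asymptotic to $\frac{k}{4\sqrt2\,en}4^{-n/k}$. With high probability, the distortion is $4^nn^{O(1)}$ at $m=4n-4$, and of order $\varepsilon^{-1}4^{1/\varepsilon}$ at $m=(4+\varepsilon)n$ for small fixed $\varepsilon$. For the sesquilinear extension of the measurement map, whose stability is a stronger requirement, we prove a converse for every choice of matrices: distortion $K$ in the Frobenius metric forces $m\ge(4n-5)(1+e^{-36K^2})$ when $n\ge4$.**

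## I. Introduction

Phase retrieval, crystallography and state estimation in power networks all ask for a complex vector $\mathbf x$ given the values $\langle A_i\mathbf x,\mathbf x\rangle$ of $m$ Hermitian forms. The data are useful only if signals that are far apart produce measurements that are far apart.

Thaker, Dasarathy and Nedić [1] base their landscape analysis of this problem on two stability statements. The first is that an injective measurement map is always biLipschitz. The second is that, for $m>Cn$ Gaussian matrices with $C$ large, the ratio of the two Lipschitz constants is bounded independently of $n$. We call this ratio the *distortion*. Since $4n-4$ matrices already give injectivity [2], can the dimension-free guarantee be brought down to that number?

For the Gaussian model we show that it cannot, and we find the exact trade-off. At $m=(4+\varepsilon)n$, with $\varepsilon$ small and fixed, the distortion is bounded but has order $\varepsilon^{-1}4^{1/\varepsilon}$. At $m=4n-4$ it is $4^n$ up to polynomial factors.

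We then ask whether carefully designed matrices can avoid the blow-up. We answer this for the sesquilinear map $(\mathbf u,\mathbf v)\mapsto(\langle A_i\mathbf u,\mathbf v\rangle)_i$, which also appears in [1] and has injectivity threshold $4n-4$. No choice of $4n+o(n)$ matrices gives it bounded distortion. Whether the same is true of the quadratic map itself for non-Gaussian matrices remains open.

## II. Related works

Wang and Xu [2] show that $4n-4$ generic Hermitian measurements are injective and that $4n-O(\log n)$ are necessary. For complex bilinear measurements the exact number is $4n-4$ [3], [4]. These results give no quantitative stability. Gaussian restricted isometry bounds [1], [5] need a large oversampling constant. In the other direction, comparing volumes shows that distortion $K$ requires $m\ge cn/\log(2K)$, which for large $K$ is weaker than the injectivity count.

Instability near the threshold has been studied for real phase retrieval with rank-one measurements [6], [7]. The work closest to our first theorem is that of Häggblom [8] and of Wen, Häggblom and Yang [9] on random real frames. In [9] the condition number is shown to grow at exponential rate $\log4/(s+1)$ for a fixed surplus of $s$ measurements, and superpolynomially when $s=o(n/\log n)$. That analysis rests on singular values of row submatrices, a description that is unavailable for complex full-rank measurements. We find the same base $4$ in the latter model, and we determine the prefactor, including its constant. Lower bounds on condition numbers that hold for all designs are proved in [10] for phase retrieval and in [11] for low-rank positive semidefinite sensing. They concern the best conditioning attainable with any number of measurements, whereas our second theorem gives a bound that diverges at the threshold.

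The principle that the volume of the ill-posed set governs condition numbers is developed by Demmel [12]. We implement it with the Kac–Rice formula [13]. The matching bound uses a truncated second moment for a negatively spiked Wishart model, a method taken from [14]. The deterministic bound uses the classical curvature formula for holomorphic subbundles [15].

Section III fixes the setting and Section IV states the results. Section V treats Gaussian matrices and Section VI treats arbitrary ones. Three supporting lemmas are proved in the Appendix.

## III. Problem structure

Given Hermitian matrices $\mathcal A=\{A_i\}_{i=1}^m$ and scalars $c_i$, the feasibility problem is

$$\text{find }\mathbf x\in\mathbb C^n\quad\text{s.t.}\quad\langle A_i\mathbf x,\mathbf x\rangle=c_i,\quad i=1,\dots,m.\tag{P1}$$

Following [1], set

$$\mathcal N_{\mathcal A}(\mathbf u,\mathbf v)=(\mathbf v^HA_i\mathbf u)_{i=1}^m,\qquad\mathcal M_{\mathcal A}(\mathbf x)=\mathcal N_{\mathcal A}(\mathbf x,\mathbf x),\qquad d(\mathbf x,\mathbf y)=\|\mathbf x\mathbf x^H-\mathbf y\mathbf y^H\|_1 .$$

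Let $a_0$ and $b_0$ be the best constants such that, for all $\mathbf x,\mathbf y$,

$$a_0\,d(\mathbf x,\mathbf y)\le m^{-1/2}\|\mathcal M_{\mathcal A}(\mathbf x)-\mathcal M_{\mathcal A}(\mathbf y)\|\le b_0\,d(\mathbf x,\mathbf y).$$

### A. Notation

The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The real space $\mathbf H_n$ of Hermitian matrices carries the inner product $\operatorname{tr}(XY)$, and a *Gaussian Hermitian matrix* is a standard Gaussian vector of this space. We write $GX=(\operatorname{tr}A_iX)_{i=1}^m$, so that $\mathcal N_{\mathcal A}(\mathbf u,\mathbf v)=G(\mathbf u\mathbf v^H)$. The letter $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

## IV. Main Results

Put

$$D=4n-5,\qquad k=m-D,\qquad\eta=\frac kn+\sqrt{\frac{\log n}k}+\frac{\log n}k .$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $A_1,\dots,A_m$ be independent Gaussian Hermitian matrices, with $1\le k\le c_0n$. With probability tending to $1$ as $n\to\infty$, uniformly in $k$, we have $1/2\le b_0\le C$ and*

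$$e^{-C\eta}\,\frac{k\,4^{-n/k}}{4\sqrt2\,e\,n}\le a_0\le e^{C\eta}\,\frac{k\,4^{-n/k}}{4\sqrt2\,e\,n}.$$

When $\log n\ll k\ll n$ we have $\eta\to0$, so this is an exact asymptotic. Two other choices of $k$ give the following.

**Corollary 1.** *In the same model, with probability tending to $1$:*

1) *if $m=4n-4$, then $b_0/a_0=4^nn^{O(1)}$;*
2) *if $m=\lfloor(4+\varepsilon)n\rfloor$ with $0<\varepsilon<c_0$ fixed, then $b_0/a_0$ is within an absolute constant factor of $\varepsilon^{-1}4^{1/\varepsilon}$.*

So the Gaussian oversampling constant that yields a large distortion $K$ is $4+(1+o(1))\log4/\log K$.

**Theorem 2.** *Let $n\ge4$ and let $A_1,\dots,A_m$ be any complex $n\times n$ matrices. Suppose that for some $\alpha>0$ and all $\mathbf u,\mathbf v,\mathbf u',\mathbf v'\in\mathbb C^n$,*

$$\alpha\|\mathbf u\mathbf v^H-\mathbf u'\mathbf v'^H\|_F\le\|\mathcal N_{\mathcal A}(\mathbf u,\mathbf v)-\mathcal N_{\mathcal A}(\mathbf u',\mathbf v')\|\le K\alpha\|\mathbf u\mathbf v^H-\mathbf u'\mathbf v'^H\|_F .$$

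*Then $m\ge(4n-5)\left(1+e^{-36K^2}\right)$.*

Every fixed distortion of $\mathcal N_{\mathcal A}$ therefore costs linearly many measurements beyond injectivity. At $m=4n-4$, every design has $K\ge\frac16\sqrt{\log(4n-5)}$. We do not claim that the dependence on $K$ is optimal. Section VI proves a version for matrices of any rank up to $n/2$.

## V. Stability of the Gaussian quadratic mapping

Throughout this section $n$ is large, $c_0$ is small, and "with high probability" has the meaning given in Theorem 1. We use the following facts without comment:

- Polynomials in $n$, and the quantity $\exp(O(ne^{-n/k}))$, are of the form $e^{O(\eta k)}$.
- The sum $1+\eta+\log(n/k)$ is at most an arbitrarily small multiple of $n/k$.

The relevant scale is

$$\tau_*=\frac k{e\sqrt m}\,4^{-n/k}.$$

Since $m=4ne^{O(\eta)}$, the claim about $a_0$ reads $a_0=e^{O(\eta)}\tau_*/\sqrt{2m}$.

### A. The set of differences

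Let $\Sigma$ be the set of $X\in\mathbf H_n$ with $\|X\|_F=1$ that have exactly one positive and one negative eigenvalue. It is a manifold of dimension $D$. The nonzero differences $\mathbf x\mathbf x^H-\mathbf y\mathbf y^H$ are exactly the positive multiples of points of its closure $\overline\Sigma$.

Write $X\in\Sigma$ in block form as $\operatorname{diag}(Z,0)$, with $Z$ of size $2\times2$. There is an orthogonal decomposition $\mathbf H_n=\mathbb RX\oplus T_X\oplus N_X$. Here $T_X=\{H\perp X:H_{22}=0\}$ is the tangent space, and $N_X$ consists of the matrices supported on the $(2,2)$ block. For $H\in T_X$ with $\|H\|<\|Z^{-1}\|^{-1}$, set

$$q(H)=\operatorname{diag}\big(0,\;H_{21}(Z+H_{11})^{-1}H_{12}\big)\in N_X.\tag{1}$$

The matrix $X+H+q(H)$ has zero Schur complement, so it is a positive multiple of a point of $\Sigma$.

**Lemma 1.** *There are absolute constants $C,\theta>0$ such that, with high probability, every $X\in\overline\Sigma$ satisfies $\|GX\|\le C\sqrt m$, and every $X\in\overline\Sigma$ whose second singular value is at most $\theta$ satisfies $\|GX\|\ge\theta\sqrt m$.*

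This gives $b_0\le C$. Testing one fixed rank-one matrix gives $b_0\ge1/2$ with high probability.

**Lemma 2.** $\operatorname{vol}(\Sigma)\le4^n\operatorname{vol}(S^D)$.

Let $\pi_0$ be the law of $V\operatorname{diag}(\cos\phi,-\sin\phi)V^H$, where $V$ is a uniformly random $n\times2$ isometry and $\phi$ is independent and uniform on $[\frac\pi4-\frac1n,\frac\pi4+\frac1n]$.

**Lemma 3.** *Let $X,Y$ be independent with law $\pi_0$. Put $\rho=\langle X,Y\rangle$ and $\delta=1-|\rho|$. Then*

$$\mathbb P(\delta\le u)\le Cn^5u^{D/2}\qquad(u>0),$$

*and the component of $Y$ in $N_X$ has Frobenius norm at most $3\delta$.*

The three lemmas are proved in the Appendix.

### B. High probability lower bound

Let $\tau=\tau_*e^{-C_1\eta}$, with $C_1$ a large absolute constant. We show that $\min_{\overline\Sigma}\|GX\|>\tau$ with high probability. Since $\|X\|_1\le\sqrt2$ on $\overline\Sigma$, this gives $a_0\ge\tau/\sqrt{2m}$.

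Let $\Sigma'\subset\Sigma$ be the open set on which the second singular value exceeds $\theta$. Consider the Gaussian field

$$\Phi(X,\xi)=\langle\xi,GX\rangle\quad\text{on }\Sigma'\times S^{m-1}.$$

Almost surely $G$ has no zero on $\Sigma$, because $m>D$. Suppose that the conclusions of Lemma 1 hold and that the minimum is at most $\tau$. As $\tau<\theta\sqrt m$, a minimizer $X$ lies in $\Sigma'$. Then $(X,GX/\|GX\|)$ is a critical point of $\Phi$ with value in $(0,\tau]$. It suffices to show that the expected number $\mathcal C$ of such critical points tends to zero.

At a fixed point $(X,\xi)$ where $\Phi=s$, the Hessian is

$$\begin{pmatrix}S-sI&J^T\\J&-sI\end{pmatrix}.$$

Here $J$ is $G|_{T_X}$ followed by the projection onto $\xi^\perp$, so it is a standard Gaussian $(m-1)\times D$ matrix. By (1),

$$S(H,H)=2\langle W,H_{21}Z^{-1}H_{12}\rangle,$$

where $W$ is the $(2,2)$ block of $\sum_i\xi_iA_i$. Hence $\|S\|\le\|W\|/\theta$. The value $\Phi$, its gradient, $J$ and $W$ are orthogonal components of $G$, so they are independent standard Gaussians.

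For $0<s\le\tau$, the absolute determinant of the Hessian is

$$s^{k-1}\left|\det(J^TJ+sS-s^2I)\right|\le s^{k-1}\det(J^TJ+uI),\qquad u=\tau\|W\|/\theta+\tau^2 .$$

Expanding in principal minors gives

$$\mathbb E_J\det(J^TJ+uI)=\sum_{j=0}^D\binom Dj\frac{(m-1)!}{(k-1+j)!}\,u^j\le\frac{(m-1)!}{(k-1)!}\,e^{Du/k}.$$

Gaussian concentration gives $\mathbb Ee^{t\|W\|}\le e^{Ct\sqrt n+t^2/2}$ for $t\ge0$. Since $D\tau/k=O(\sqrt n\,4^{-n/k})$, it follows that $\mathbb Ee^{Du/k}\le e^{O(\eta k)}$.

The Kac–Rice formula [13, Ch. 6] computes $\mathcal C$ by integrating, over points and values $s$, the density of $(\Phi,\nabla\Phi)$ at $(s,0)$ times the conditional mean of the absolute Hessian determinant. Therefore

$$\mathcal C\le\frac{\operatorname{vol}(\Sigma)\operatorname{vol}(S^{m-1})}{(2\pi)^{(D+m)/2}}\cdot\frac{(m-1)!}{k!}\,\tau^ke^{O(\eta k)} .$$

Now apply Lemma 2, Stirling's formula and $(m/D)^{D/2}\le e^{k/2}$:

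$$\mathcal C\le4^n\Big(\frac eD\Big)^{D/2}\Big(\frac me\Big)^{m/2}\Big(\frac{e\tau}k\Big)^ke^{O(\eta k)}\le\Big(\frac\tau{\tau_*}\Big)^ke^{O(\eta k)} .$$

For $C_1$ large this is at most $e^{-\eta k}\le1/n$, which proves the lower bound on $a_0$.

### C. High probability upper bound

We plant a point of $\Sigma$ on which $G$ is very small, and show that doing so barely changes the law of $G$. Set

$$\sigma=e^{C_2\eta}\tau_*/\sqrt k,\qquad\kappa=1-\sigma^2,$$

with $C_2$ a large absolute constant. Once $c_0$ is small and $n$ is large in terms of $C_2$,

$$e^{-3n/(2k)}\le\sigma\le e^{-n/k}.\tag{2}$$

The implied constants below use only (2), so they do not depend on $C_2$.

Let $\mathbb P_0$ be the Gaussian law of $G$. Under the law $\mathbb P_X$, the restriction of $G$ to $X^\perp$ is unchanged, while $GX=\sigma\mathbf g$ for an independent standard Gaussian vector $\mathbf g$. Its density with respect to $\mathbb P_0$ is

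$$L_X=\sigma^{-m}\exp\!\big(-\kappa\|GX\|^2/(2\sigma^2)\big).$$

Let $\mathbb P_1$ be the mixture of the laws $\mathbb P_X$ over $X\sim\pi_0$. We use the bounds of [16]: each of the inequalities

$$k-2\sqrt{k\log n}\le\chi_k^2\le k+2\sqrt{k\log n}+2\log n\tag{3}$$

fails with probability at most $1/n$.

**Lemma 4.** *An event that has high probability under $\mathbb P_1$ has high probability under $\mathbb P_0$.*

*Proof.* Let $\mathcal E_X$ be the event

$$\operatorname{dist}(GX,G(T_X))^2\ge\sigma^2\big(k-2\sqrt{k\log n}\big).$$

The space $G(T_X)$ has codimension $k$, so $\mathbb P_X(\mathcal E_X)\ge1-1/n$ by (3). Put $\tilde L=\int L_X1_{\mathcal E_X}\,d\pi_0(X)$, so that $\mathbb E_0\tilde L\ge1-1/n$. We will prove that $\mathbb E_0\tilde L^2\le1+o(1)$. This gives $\mathbb E_0|\tilde L-1|\to0$, and hence $\mathbb P_0(B)\le\mathbb P_1(B)+o(1)$ for every event $B$.

The second moment is at most the average of $\mathbb E_X[L_Y1_{\mathcal E_X}]$ over independent $X,Y\sim\pi_0$. Under $\mathbb P_X$, the entries of $GY$ are independent centered Gaussians of variance $1-\kappa\rho^2$. Thus

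$$\mathbb E_XL_Y=w:=(1-\kappa^2\rho^2)^{-m/2}.$$

We split the pairs $(X,Y)$ into three ranges, using $\delta_1=\sigma^{3/2}$.

*Range 1: $|\rho|\le n^{-2/3}$.* Here $w\le1+o(1)$.

*Range 2: $n^{-2/3}<|\rho|<1-\delta_1$.* Since $1-\kappa|\rho|\ge\delta$, we have $w\le e^{\ell(|\rho|)}\delta^{-D/2}$, where

$$\ell(t)=-\tfrac m2\log(1+\kappa t)-\tfrac k2\log(1-t).$$

The function $\ell$ is convex and $\ell(0)=0$. By (2),

$$\ell(1-\delta_1)\le-1.3n+\tfrac98n\le-n/10 .$$

Hence $\ell(|\rho|)\le-n|\rho|/10\le-n^{1/3}/10$ in this range. Lemma 3 and integration by parts give

$$\mathbb E\big[\delta^{-D/2}1_{\delta>\delta_1}\big]\le1+Cn^6\log(1/\delta_1)\le Cn^7 .$$

So this range contributes $o(1)$.

*Range 3: $\delta\le\delta_1$.* Write $Y=\rho X+H+N$ with $H\in T_X$ and $N\in N_X$. Under $\mathbb P_X$,

$$GY=\rho\sigma\mathbf g+GH+\|N\|_F\,\mathbf g',$$

where $\mathbf g,\mathbf g'$ are standard Gaussian vectors, independent of each other and of $G|_{T_X}$. Let $\mathbf g_\perp,\mathbf g'_\perp\in\mathbb R^k$ be their coordinates in an orthonormal basis of $G(T_X)^\perp$. These are independent of the component of $GY$ in $G(T_X)$, and $\mathcal E_X$ depends only on $\mathbf g_\perp$.

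Reweight $\mathbb P_X$ by $L_Y/w$ and integrate out $\mathbf g'_\perp$. Then $\mathbf g_\perp$ is a centered Gaussian vector with covariance $p^{-1}I$, where

$$p=1+\frac{\kappa\rho^2}{1+\kappa\|N\|_F^2/\sigma^2}=2-O(\sigma).$$

The last step uses $\|N\|_F\le3\delta_1$. Markov's inequality with $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$ now gives

$$\mathbb E_X[L_Y1_{\mathcal E_X}]=w\,\mathbb P\Big(\chi_k^2\ge p\big(k-2\sqrt{k\log n}\big)\Big)\le w\,(2/e)^{k/2}e^{O(\eta k)}.\tag{4}$$

In this range $1+\kappa|\rho|\ge2(1-\sigma)$ and $1-\kappa|\rho|\ge(1-\sigma)(\delta+\sigma^2)$. Therefore

$$w\le4^{-n}2^{-k/2}(\delta+\sigma^2)^{-m/2}e^{O(\eta k)}.\tag{5}$$

By Lemma 3 and the Beta function bound $B(x+1,y)\le\Gamma(y)x^{-y}$,

$$\begin{aligned}\mathbb E(\delta+\sigma^2)^{-m/2}&\le Cn^6\int_0^\infty\frac{u^{D/2}\,du}{(u+\sigma^2)^{m/2+1}}\\&=Cn^6\sigma^{-k}B\big(\tfrac D2+1,\tfrac k2\big)\le\sigma^{-k}\Big(\frac k{em}\Big)^{k/2}e^{O(\eta k)}.\end{aligned}\tag{6}$$

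Combining (4)–(6), Range 3 contributes at most

$$4^{-n}\Big(\frac{\sqrt{k/m}}{e\sigma}\Big)^ke^{O(\eta k)}=e^{-C_2\eta k+O(\eta k)}.$$

For $C_2$ large this is at most $1/n$. $\square$

*Proof of the upper bound in Theorem 1.* By Lemma 4 we may work under $\mathbb P_X$, with $X$ in the support of $\pi_0$. We improve the planted point by one Gauss–Newton step. Let $J=G|_{T_X}$, now an $m\times D$ Gaussian matrix, and let $H=-\sigma J^+\mathbf g$. Then $\|G(X+H)\|^2/\sigma^2$ has law $\chi_k^2$. By (3), with high probability,

$$\|G(X+H)\|\le\sigma\sqrt k\,e^{O(\eta)}.$$

The variable $\|J^+\mathbf g\|^2$ has the law of $\chi_D^2/\chi_{k+1}^2$ (Hotelling's identity). Apply the Chernoff bound $\mathbb P(\chi_j^2\le j/L)\le(e/L)^{j/2}$ with $j=k+1$ and $L=en^{2/k}$. Together with (2), it gives with high probability

$$\|H\|_F^2\le\sigma^2\frac nk\,e^{O(1+\eta)}\le\sigma^{3/2}.$$

Thus $\|q(H)\|_F\le C\sigma^{3/2}$. The restriction of $G$ to $N_X$ is independent of $H$, so with high probability

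$$\|Gq(H)\|\le C\sqrt m\,\sigma^{3/2}=\sigma\sqrt k\cdot O(k/n).$$

The matrix $Y=X+H+q(H)$ has the form $\mathbf x\mathbf x^H-\mathbf y\mathbf y^H$. It satisfies $\|GY\|\le\tau_*e^{O(\eta)}$, where the implied constant now includes $C_2$. Also $\|Y\|_1\ge\|Z+H_{11}\|_1\ge\sqrt2\,e^{-O(\eta)}$. Hence $a_0\le e^{O(\eta)}\tau_*/\sqrt{2m}$. $\square$

## VI. Stability of arbitrary sesquilinear mappings

The differences $\mathbf u\mathbf v^H-\mathbf u'\mathbf v'^H$ are exactly the complex matrices of rank at most two. After rescaling, Theorem 2 is therefore the case $r=2$ of the next statement.

**Theorem 3.** *Let $1\le r\le n/2$ and $D=r(2n-r)-1$. Suppose that a complex-linear map $G:\mathbb C^{n\times n}\to\mathbb C^m$ satisfies*

$$\|X\|_F\le\|GX\|\le K\|X\|_F\quad\text{whenever }\operatorname{rank}X\le r.$$

*Then $m\ge D\big(1+e^{-18rK^2}\big)$.*

The matrices of rank at most $r$ form a projective variety of dimension $D$ that misses $\ker G$. Hence $k:=m-D\ge1$. We may assume $k<D$, since otherwise there is nothing to prove.

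We study the singular values of $G$ on the tangent spaces of this variety. One integral identity shows that small singular values are rare. A second shows that they occur at every scale above a cutoff set by $k/D$. Comparing the two bounds the number of scales.

### A. Curvature forms

We use the following standard facts [15, Ch. 0–1]. Let $E$ be a holomorphic subbundle of a trivial bundle over a compact complex manifold. Let $h$ be a constant positive semidefinite Hermitian form on the trivial bundle that is definite on each fiber of $E$. For a local holomorphic frame $(s_b)$ of $E$, put

$$\Theta(E,h)=i\partial\bar\partial\log\det\big(h(s_a,s_b)\big).$$

This is a globally defined, closed, semipositive $(1,1)$-form, which we regard as a Hermitian form on tangent vectors $w$. If the frame is $h$-orthonormal at a point, then at that point

$$\Theta(E,h)(w)=\sum_b\operatorname{dist}_h(\partial_ws_b,E)^2.\tag{7}$$

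Changing $h$ adds $i\partial\bar\partial$ of a smooth global function. By Stokes' theorem, integrals of top-degree wedge products of such forms do not depend on the choices of $h$.

Identify $\mathbb C^{n\times n}$ with $\mathbb C^n\otimes\mathbb C^n$, and let

$$\mathcal Z=\{(U,V,[X]):\ U,V\in\operatorname{Gr}(r,n),\ 0\ne X\in U\otimes V\}.$$

This is a compact complex manifold of dimension $D$. It carries the bundle

$$E=U\otimes\mathbb C^n+\mathbb C^n\otimes V$$

of rank $D+1$. On the dense open set where $X$ has rank $r$, the map to $[X]$ is an embedding with tangent space $E/\mathbb CX$. For $t>0$ define

$$\omega=\Theta(\mathbb CX,\|\cdot\|_F^2),\qquad\Omega=\Theta(\mathbb CX,\|G\cdot\|^2),\qquad\Theta_t=\Theta\big(E,\|G\cdot\|^2+t\|\cdot\|_F^2\big).$$

A tangent vector $w$ moves $U$ and $V$ by linear maps $w_1:U\to U^\perp$ and $w_2:V\to V^\perp$. Put $\gamma(w)=\|w_1\|_F^2+\|w_2\|_F^2$. Modulo $E$, the derivative along $w$ of a section through $Y\in E$ is

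$$N_wY=(w_1\otimes I)Y'+(I\otimes w_2)Y''\in E^\perp .$$

Here $Y'$ and $Y''$ are the components of $Y$ in $U\otimes V^\perp$ and $U^\perp\otimes V$. Both summands have rank at most $r$. The hypothesis and Cauchy–Schwarz then give the operator norm bounds

$$\|N_w\|^2\le\gamma(w),\qquad\|GN_w\|^2\le K^2\gamma(w).\tag{8}$$

By (7), $\Theta(E,\|\cdot\|_F^2)=(n-r)\gamma$. Independence of the choice of $h$ yields

$$\int\gamma\wedge\omega\wedge\Omega^{D-2}=\int\gamma\wedge\Omega^{D-1}=\frac1{n-r}\int\Theta_t\wedge\Omega^{D-1}.\tag{9}$$

The middle integral also equals $\int\gamma\wedge\omega^{D-1}$, which is positive. Let $\nu$ be the probability measure on $\mathcal Z$ proportional to $\gamma\wedge\Omega^{D-1}$.

### B. Small singular values

At each point of $\mathcal Z$ let $J=G|_E$. Denote the eigenvalues of $J^HJ$ by $\lambda_1\le\dots\le\lambda_{D+1}$.

**Lemma 5.** $\ \mathbb E_\nu\sum_{b\ge3}\lambda_b^{-1}\le D-1$.

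*Proof.* The points where $\operatorname{rank}X<r$ form a null set. Fix any other point and normalize $\|X\|_F=1$. Identify the tangent space with the hyperplane $E\cap X^\perp$ of $E$. On it, by (7),

$$\omega(Y)=\|Y\|_F^2,\qquad\Omega(Y)\le\|GY\|^2/\|GX\|^2\le\|GY\|^2 .$$

Let $\mu_1\le\dots\le\mu_D$ be the eigenvalues of $\Omega$ relative to $\omega$. Cauchy interlacing gives $\mu_b\le\lambda_{b+1}$.

Let $g_a\ge0$ be the diagonal entries of $\gamma$ in a corresponding $\omega$-orthonormal eigenbasis. Then

$$\gamma\wedge\Omega^{D-1}=\frac{\omega^D}D\sum_ag_a\prod_{c\ne a}\mu_c,\qquad\gamma\wedge\omega\wedge\Omega^{D-2}=\frac{\omega^D}{D(D-1)}\sum_ag_a\sum_{b\ne a}\prod_{c\ne a,b}\mu_c .$$

Where the first form is nonzero we have $\mu_2>0$, and for every $a$,

$$\sum_{b\ne a}\prod_{c\ne a,b}\mu_c\ge\Big(\sum_{b\ge2}\mu_b^{-1}\Big)\prod_{c\ne a}\mu_c .$$

At such points the second form is at least $\frac1{D-1}\sum_{b\ge3}\lambda_b^{-1}$ times the first. Elsewhere it is nonnegative. Integrating and using the first equality of (9) proves the lemma. $\square$

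**Lemma 6.** *For $0<t\le1$,*

$$n-r\le\mathbb E_\nu\sum_{b\ge3}\Big(\frac t{\lambda_b}+\frac{K^2t}{(\lambda_b+t)^2}\Big)+\frac{4kK^2}t .$$

*Proof.* Let $(e_b)$ be an orthonormal eigenbasis of $J^HJ$. The vectors $e_b/\sqrt{\lambda_b+t}$ are orthonormal for the form defining $\Theta_t$. In that form, the squared distance from $N\in E^\perp$ to $E$ is

$$t\|N\|_F^2+\min_{Y\in E}\big(\|GN+JY\|^2+t\|Y\|_F^2\big)=t\|N\|_F^2+t\,(GN)^H(JJ^H+tI)^{-1}GN .$$

Let $(f_c)$ be an orthonormal eigenbasis of $JJ^H$. Its eigenvalues $\lambda'_c$ are the $\lambda_b$ together with $k-1$ zeros. Writing $W_{cb}=f_c^HGN_we_b$, formula (7) becomes

$$\Theta_t(w)=\sum_b\frac{t\|N_we_b\|_F^2}{\lambda_b+t}+\sum_{b,c}\frac{t\,|W_{cb}|^2}{(\lambda_b+t)(\lambda'_c+t)} .$$

By (8), every row and column of $W$ has squared norm at most $K^2\gamma(w)$. Applying $xy\le(x^2+y^2)/2$ to the two reciprocal factors in the double sum gives

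$$\Theta_t\le\Big[\sum_b\Big(\frac t{\lambda_b+t}+\frac{K^2t}{(\lambda_b+t)^2}\Big)+\frac{(k-1)K^2}{2t}\Big]\gamma .$$

The terms $b=1,2$ contribute at most $2+2K^2/t\le4K^2/t$ to the bracket, and $4+(k-1)/2\le4k$. Since $\Omega$ is semipositive, wedging with $\Omega^{D-1}$ preserves the inequality. Integrating and using the second equality of (9) proves the lemma. $\square$

*Proof of Theorem 3.* Integrate Lemma 6 against $dt/t$ over $k/D\le t\le1$. Since $\int_0^\infty(\lambda+t)^{-2}dt=\lambda^{-1}$, Lemma 5 gives

$$(n-r)\log\frac Dk\le(1+K^2)\,\mathbb E_\nu\sum_{b\ge3}\lambda_b^{-1}+4K^2D\le6K^2D .$$

Because $r\le n/2$, we have $D\le3r(n-r)$. Hence $\log(D/k)\le18rK^2$, which is the claim. $\square$

The identities (9) use the complex structure of the set of differences. The set $\Sigma$ that governs $\mathcal M_{\mathcal A}$ is only a real manifold, so this argument does not extend Theorem 2 to $\mathcal M_{\mathcal A}$.

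## VII. Appendix

### A. Proof of Lemma 1

Chevet's inequality [17] and the bound $\mathbb E\|A_1\|\le C\sqrt n$ give

$$\mathbb E\sup_{X\in\overline\Sigma}\|GX\|\le\sqrt m+\sqrt2\,\mathbb E\|A_1\|\le C\sqrt m .$$

By Gaussian concentration, the supremum is at most $C_3\sqrt m$ with high probability, for an absolute constant $C_3$.

Take an $\epsilon$-net of the unit sphere of $\mathbb C^n$ with at most $(3/\epsilon)^{2n}$ points. For each net point,

$$\mathbb P\big(\|G(\mathbf x\mathbf x^H)\|\le(2C_3+1)\epsilon\sqrt m\big)\le(C\epsilon)^m .$$

Since $m\ge4n-4$, the union bound tends to zero for a small absolute $\epsilon$. Unit vectors satisfy $\|\mathbf x\mathbf x^H-\mathbf y\mathbf y^H\|_F\le2\|\mathbf x-\mathbf y\|$. Hence, with high probability, $\|G(\mathbf x\mathbf x^H)\|\ge\epsilon\sqrt m$ for every unit $\mathbf x$.

If the second singular value of $X\in\overline\Sigma$ is at most $\theta$, its spectral decomposition gives $\|GX\|\ge(\epsilon/\sqrt2-C_3\theta)\sqrt m$. This is at least $\theta\sqrt m$ for small $\theta$. $\square$

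### B. Proof of Lemma 2

Parametrize $\Sigma$ by its nonzero eigenvalues $(\cos\phi,-\sin\phi)$, with $0<\phi<\pi/2$, and its two eigenlines. In the Fubini–Study normalization, the ordered pairs of orthogonal lines have volume

$$\frac{\pi^{n-1}}{(n-1)!}\cdot\frac{\pi^{n-2}}{(n-2)!}.$$

Each of the $2n-3$ complex directions of rotation mixes two eigenvalues $x$ and $y$, and contributes a Jacobian factor $2(x-y)^2$. Thus

$$\begin{aligned}\operatorname{vol}(\Sigma)&=\frac{(2\pi)^{2n-3}}{(n-1)!(n-2)!}\int_0^{\pi/2}(\cos\phi+\sin\phi)^2(\cos\phi\sin\phi)^{2n-4}\,d\phi\\&\le\frac{2\pi^{2n-2}}{(n-1)!(n-2)!}.\end{aligned}$$

Since $\operatorname{vol}(S^D)=2\pi^{2n-2}/(2n-3)!$, the ratio of the two volumes is at most $\binom{2n-3}{n-1}\le4^n$. $\square$

### C. Proof of Lemma 3

Write $X=VZV^H$ and $Y=V'Z'V'^H$, with angles $\phi$ and $\phi'$. Put $M=V^HV'$ and $R=I-M^HM$. Both $Z^2$ and $Z'^2$ have trace one and dominate $(\frac12-\frac1n)I$. Hence

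$$|\rho|=|\operatorname{tr}(ZMZ'M^H)|\le\tfrac12\big(\|ZM\|_F^2+\|MZ'\|_F^2\big)\le1-\big(\tfrac12-\tfrac1n\big)\operatorname{tr}R .$$

It follows that $\operatorname{tr}R\le2\delta/(1-2/n)\le3\delta$. The component of $Y$ in $N_X$ is $BZ'B^H$, where $B=(I-VV^H)V'$. Its Frobenius norm is at most $\|B\|_F^2=\operatorname{tr}R$, which proves the second assertion.

For the first assertion we may take $u\le1$. The law $\pi_0$ is symmetric under negation, so it suffices to bound $\mathbb P(\rho\ge1-u)$.

The matrix $M$ is distributed as a $2\times2$ corner of a Haar unitary matrix. Its density on $\{\|M\|\le1\}$ is $c_n(\det R)^{n-4}$, with $c_n\le Cn^4$ [18]. In the polar decomposition $M=UP$, the factor $U$ is Haar distributed on $U(2)$, and $U,P,\phi,\phi'$ are independent. The event $\rho\ge1-u$ has two consequences.

First, $\operatorname{tr}R\le t:=2u/(1-2/n)$. This is a condition on $P$ alone. It implies $\det R\le(t/2)^2$. It also places $M$ within distance $t$ of the four-dimensional manifold $U(2)\subset\mathbb R^8$, a region of volume at most $Ct^4$. Its probability is therefore at most

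$$Cn^4(t/2)^{2n-8}t^4\le Cn^4u^{2n-4}.$$

Second, $\|Z-MZ'M^H\|_F\le\|X-Y\|_F\le\sqrt{2u}$ and $\|I-P\|\le3u$. Together these give $\|ZU-UZ'\|_F\le C\sqrt u$. Comparing eigenvalues yields $|\phi-\phi'|\le C\sqrt u$, and the $(1,2)$ entry yields $|U_{12}|^2\le Cu$. The density of $\phi'$ is $n/2$, and $|U_{12}|^2$ is uniform on $[0,1]$. So these two conditions hold together with probability at most $Cnu^{3/2}$.

By independence, $\mathbb P(\rho\ge1-u)\le Cn^5u^{2n-5/2}=Cn^5u^{D/2}$. $\square$
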